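\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\nv}{n_v}
\newcommand{\nf}{n_f}
\DeclareMathOperator{\conv}{conv}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Alg}[Th]{Algorithm}
\newtheorem{Ex}[Th]{Example}
\newenvironment{block}[1]
 {\par\smallskip\noindent\textsf{#1}\par\nopagebreak\noindent\hspace*{5mm}%
  \begin{tabular}[t]{|p{0.9\textwidth}}}
 {\end{tabular}\par\smallskip}

\title{A short construction of polygonal subdifferentials\\ from directional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedral subdifferential can be recovered from finitely many directional derivatives. Audet and Hare bounded the number needed in $\R^2$, and in $\R^n$ when there are at most three vertices. We give a simpler, self-contained proof of all of these bounds. The planar bound is a double count of lines and vertices. In $\R^n$, each additional variable is removed at a net cost of at most five evaluations. The resulting formula holds for every polygon in $\R^n$, whatever its number of vertices.
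\end{abstract}

\noindent{\bf Key words.} subdifferential, directional derivative, support function, Geometric Probing.

\medskip
\noindent{\bf AMS subject classifications.} Primary 52B55; Secondary 49J52, 90C56.

\section{Introduction}

When a function is the maximum of finitely many smooth functions, its {\em subdifferential} at a point is a polytope, and each {\em directional derivative} locates one supporting hyperplane of that polytope. Directional derivatives can be estimated from function values, so it matters in {\em Derivative-free Optimization} how many of them determine the subdifferential. The same question, asked of an arbitrary polytope, belongs to {\em Geometric Probing}.

Suppose that the subdifferential has $\nv$ vertices and that we are told a bound $\nf\geq\nv$, possibly $\nf=\infty$. The main result of Audet and Hare \cite[Thms 3.3, 4.2, 4.4 and Table 1]{AH} is that the following numbers of evaluations suffice:
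\begin{itemize}
\item in $\R^1$, two (Subsection \ref{OneDim});
\item in $\R^2$, $3\nv$ if $\nf=\nv$ or $\nv=1$, and $3\nv+1$ otherwise (Subsection \ref{TwoDim});
\item in $\R^n$ with $\nf=1$, $n$ (Subsection \ref{nf1});
\item in $\R^n$ with $\nf=2$, $2n$ for a point and $3n-1$ for a segment (Subsection \ref{nf2}); and
\item in $\R^n$ with $\nf=3$ and $n\geq2$, $2n-1$ for a point, $5n-3$ for a segment and $5n-1$ for a triangle (Subsection \ref{nf3}).
\end{itemize}
This paper proves the whole list without using any result of \cite{AH}.

The greatest saving is in the last item. The proof in \cite{AH} adds one coordinate at a time and follows the number of vertices of the growing projection. It needs three procedures, a second analysis of the planar algorithm under a different initialization \cite[Lem 3.6, Rem 3.7]{AH}, and three coupled recurrences. We remove coordinates instead, and reconstruct only planar projections. If such a projection lies on a line, the equation of that line eliminates a variable. If it does not, it already displays every vertex, and the missing coordinates are finite differences. The planar algorithm is used as it stands, and one recurrence gives
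\begin{equation}\label{eq:formula}
\text{number of evaluations}\ \leq\ \text{planar bound}+5(n-2).
\end{equation}
The numbers $5n-3$ and $5n-1$ are \eqref{eq:formula} with the planar bounds $7$ and $9$. The argument needs only that the subdifferential has dimension at most two, so it proves more than is stated in \cite{AH}.

In the plane the change is smaller. We keep the probing rule of \cite{AH}, replace its three update rules by one, and count the evaluations as $2\nv+\nv+1$.

Section \ref{Definitions} states the problem and describes the earlier work. Section \ref{LowDim} treats the line and the plane, and Section \ref{nDim} treats $\R^n$. Section \ref{Discussion} collects the bounds.

\section{Definitions and problem abstraction}\label{Definitions}

Let $f=\max\{f_1,\ldots,f_m\}$, where each $f_i:\R^n\to\R$ is continuously differentiable. Its subdifferential and its directional derivatives at $\bar x$ are given by \cite[Ex 8.31]{RW}
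\[
\partial f(\bar x)=\conv\{\nabla f_i(\bar x): f_i(\bar x)=f(\bar x)\},
\qquad
df(\bar x;d)=\max_{v\in\partial f(\bar x)}d^\top v.
\]
The theorems of \cite{AH}, and ours, concern the following abstraction, in which $X$ plays the part of $\partial f(\bar x)$.
\begin{quote}\em
An unknown nonempty polytope $X\subset\R^n$ has $\nv$ vertices. Given $\nf\in\mathbb{N}\cup\{\infty\}$ with $\nf\geq\nv$, list these vertices by making calls to the oracle $\D(d)=\max_{v\in X}d^\top v$.
\end{quote}
Answers are exact, each direction may depend on the earlier answers, and only oracle calls are counted.

\subsection{Links to Geometric Probing}

Cole and Yap \cite{CY} determined a convex polygon with $3\nv$ {\em finger probes}, each of which returns a boundary point. The plan of confirming a feature by three incidences, and then extending the confirmed part around the boundary, goes back to their work. Probes that return a supporting hyperplane were studied by Dobkin, Edelsbrunner and Yap \cite{DEY}. For polygons, Li \cite{Li} showed that $3\nv+1$ such probes are necessary and sufficient. We quote these counts from the summary in \cite[Table 1]{BDSS} and do not use them. For probing in higher dimensions, see \cite{DEY,GKW}.

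Our closest debts are to \cite{AH}. The planar algorithm below takes its initial triangle and its chord directions from that paper, and our planar count regroups the incidences counted there. Coordinate projections also come from \cite{AH}, and Lemma \ref{lem:lift} is a general form of the device in Case III of \cite[Alg 4.3]{AH}. What we add is the elimination of variables, together with the observation that the unmodified planar algorithm can reuse two earlier answers.

\subsection{Notation}

We write $P_v$ for the vertex set of a polytope $P$, and $\e_k$ for the $k$th coordinate vector. A call in a direction $d\neq0$ produces the halfspace and the hyperplane
\[
H(d)=\{x: d^\top x\leq\D(d)\},\qquad L(d)=\{x: d^\top x=\D(d)\}.
\]
A linear function attains its maximum over $X$ at a vertex, so
\begin{equation}\label{eq:support}
X\subseteq H(d)\qquad\text{and}\qquad L(d)\cap X_v\neq\emptyset.
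\end{equation}
Let $\pi_r$ be the projection onto the first $r$ coordinates. Any coordinate projection of $X$ has at most $\nv$ vertices, and its oracle is $\D$ with zeros placed in the deleted coordinates.

\section{One and two-dimensional spaces}\label{LowDim}

\subsection{One-dimensional space}\label{OneDim}

On the line, two calls give $X=[-\D(-1),\D(1)]$.

\subsection{Two-dimensional space}\label{TwoDim}

The algorithm keeps a polygon $P$ around $X$ and a set $S$ of confirmed vertices. Each call tries to cut off a corner of $P$, and confirms whichever vertices of $P$ lie on the returned line.

\begin{Alg}[Reconstruction in $\R^2$, from $\D$ and $\nf$]\label{alg:plane}\mbox{}
\begin{block}{Initialize:}
Set $P=H(\e_1)\cap H(\e_2)\cap H(-\e_1-\e_2)$ and $S=\emptyset$.\\
If $P$ is a point, return it.
\end{block}
\begin{block}{While $S\neq P_v$ and $|S|<\nf$:}
Take consecutive vertices $a,b,c$ of $P$ with $b\notin S$, and with $a\in S$ unless $S=\emptyset$.\\
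Call the oracle in a direction $d$ satisfying $d^\top a=d^\top c<d^\top b$.\\
Set $S\leftarrow S\cup(P_v\cap L(d))$, and then $P\leftarrow P\cap H(d)$.
\end{block}
\noindent\textsf{Return} $S$.
\end{Alg}

Any admissible choice of $a,b,c$ is allowed. The clockwise walk of \cite[Alg 3.1, Ex 3.2]{AH} is one such choice, so Theorem \ref{th:plane} covers that algorithm too.

\begin{Ex}
Let $X$ be the segment from $(0,0)$ to $(2,1)$. Three calls give the triangle with vertices $(2,1)$, $(2,-2)$, $(-1,1)$. One possible run continues as follows, with $\D(d)=0$ each time.
\[
\begin{array}{c|ccc|c|c}
\text{call}&a&b&c&d&P_v\cap L(d)\\ \hline
4&(2,-2)&(-1,1)&(2,1)&(-1,0)&\emptyset\\
5&(2,-2)&(0,0)&(0,1)&(-3,-2)&\{b\}\\
6&(0,0)&(0,1)&(2,1)&(-1,2)&\{a,c\}\\
7&(2,1)&(2,-2)&(0,0)&(1,-2)&\{a,c\}
\end{array}
\]
Calls 1--4 put two lines through each endpoint, and calls 5 and 6 confirm the endpoints. Call 7, which is made only if $\nf>2$, shows that there is no other vertex.
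\end{Ex}

\begin{Th}[Convergence of Algorithm \ref{alg:plane}]\label{th:plane}
For $X\subset\R^2$, Algorithm \ref{alg:plane} returns $X_v$. If $\nv=1$, it stops after the three initial calls. In general it makes at most $B$ calls, where
\begin{equation}\label{eq:B}
B=\begin{cases}3\nv&\text{if }\nf=\nv,\\ 3\nv+1&\text{if }\nf>\nv.\end{cases}
\end{equation}
\end{Th}

\begin{proof}
By \eqref{eq:support}, $X\subseteq P$ throughout. The initial $P$ is a point if $X$ is a point, and a triangle otherwise. Assume the latter.

{\em Correctness.} We show that $S$ always consists of consecutive vertices of $P$, all belonging to $X_v$. Consider one iteration. Every edge of $P$ equals $P\cap L(d')$ for an earlier direction $d'$, so it contains a vertex of $X$ by \eqref{eq:support}. Hence $d^\top a\leq\D(d)\leq d^\top b$, while every vertex $p\neq a,b,c$ of $P$ has $d^\top p<d^\top a$.
\begin{itemize}
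\item If $d^\top a<\D(d)<d^\top b$, then $S$ is unchanged and two new vertices replace $b$.
\item If $\D(d)=d^\top b$, then $P$ is unchanged and $b$ joins $S$. It lies in $X_v$ because $P\cap L(d)=\{b\}$.
\item If $\D(d)=d^\top a$, then $b$ is deleted and $a,c$ join $S$. They lie in $X_v$ because they are the only points of the edges $[a,b]$ and $[b,c]$ in $H(d)$.
\end{itemize}
By the choice of $a$, the members of $S$ remain consecutive. Moreover, $P$ can lose its interior only by becoming $[a,c]$, and then $S=P_v$ ends the loop. At termination, either $S=P_v$, which forces $P=X$, or $|S|\geq\nf\geq\nv$. Both give $S=X_v$.

{\em Counting.} Call a line a {\em cut} if it is one of the three initial lines, or if it avoids $P_v$ when it is returned. The cuts are distinct, since a new cut crosses the interior of $P$ and earlier lines do not. Once a vertex of $X$ lies on two cuts it is a vertex of $P$ for good, so every later cut avoids it. The three initial lines have no common point either. Thus each vertex of $X$ lies on at most two cuts. Each cut contains a vertex of $X$, so there are at most $2\nv$ cuts.

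At most $\nv$ calls enlarge $S$. Any remaining call has $P_v\cap L(d)=\{a,c\}\subseteq S$. As $S$ is consecutive and omits $b$, this means $S=P_v\setminus\{b\}$. The call deletes $b$, so it is the last one. It was made with $\nv=|S|<\nf$, and therefore does not occur when $\nf=\nv$.
\end{proof}

\section{$n$-dimensional space}\label{nDim}

One lemma serves both segments and polygons. It reads a coordinate of a vertex as a finite difference of $\D$. Write $u_k=\D(\e_k)$ and $\ell_k=-\D(-\e_k)$ for the largest and smallest values of $x_k$ on $X$.

\begin{Lem}[Lifting a vertex]\label{lem:lift}
Suppose that $\pi_r$ is injective on $X$, that the vertices of $Y=\pi_r(X)$ are known, and that $\ell_k,u_k$ are known for all $k>r$. Given $y\in Y_v$, the vertex $v$ of $X$ with $\pi_r(v)=y$ can be found with $n-r$ calls.
\end{Lem}

\begin{proof}
The projection maps $X_v$ bijectively onto $Y_v$. Take $g\in\R^r$ such that $y$ is the only maximizer of $g^\top x$ over $Y$. Scale $g$ so that $g^\top(y-y')\geq u_k-\ell_k$ for all $y'\in Y_v\setminus\{y\}$ and all $k>r$. In the direction $(g,0)$, the vertex $v$ leads every other vertex of $X$ by at least $u_k-\ell_k$, and adding $\e_k$ reduces this lead by at most $u_k-\ell_k$. So $v$ is still a maximizer, and
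\[
v_k=\D\big((g,0)+\e_k\big)-g^\top y\qquad(k>r).\qedhere
\]
\end{proof}

\subsection{The subcase $\nf=1$}\label{nf1}

Here $X=\{u\}$ with $u=(u_1,\ldots,u_n)$, which takes $n$ calls.

\subsection{The subcase $\nf=2$}\label{nf2}

\begin{Th}[Points and segments]\label{th:segment}
If $\nf=2$, then $X_v$ can be found with $2n$ calls when $\nv=1$, and with $3n-1$ calls when $\nv=2$.
\end{Th}

\begin{proof}
Compute the vectors $\ell$ and $u$ with $2n$ calls. If $\ell=u$, then $X=\{u\}$. Otherwise $X$ is a segment, and we may number the coordinates so that $\ell_1<u_1$. Then $\pi_1$ maps $X$ injectively onto $[\ell_1,u_1]$, and Lemma \ref{lem:lift} finds one endpoint $v$ with $n-1$ calls. The other endpoint is $\ell+u-v$.
\end{proof}

\subsection{The subcase $\nf=3$, and all polygons}\label{nf3}

A polytope with at most three vertices has dimension at most two. From now on we assume only that $\dim X\leq2\leq n$, and $\nf$ is arbitrary.

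We fix one of the free choices in Algorithm \ref{alg:plane}. In its first iteration, let $[a,c]$ be the side of the initial triangle on $L(\e_1)$, and take $d=-\e_1$. Then
\begin{equation}\label{eq:reuse}
\text{\em Algorithm \ref{alg:plane} calls $\e_1$, and it also calls $-\e_1$ unless its input is a point.}
\end{equation}

\begin{Alg}[Reconstruction in $\R^n$ when $\dim X\leq2$, from $\D$ and $\nf$]\label{alg:space}\mbox{}
\begin{block}{Project:}
Find the vertices of $Y=\pi_2(X)$ by Algorithm \ref{alg:plane}. If $n=2$, return them.
\end{block}
\begin{block}{If $\dim Y=2$, lift:}
Compute $\ell_k,u_k$ for $k>2$, and lift three vertices of $Y$ by Lemma \ref{lem:lift}.\\
Return the points that lie above $Y_v$ in the plane through the three lifted vertices.
\end{block}
\begin{block}{Otherwise, eliminate:}
Exchanging $x_1$ and $x_2$ if necessary, find $\alpha,\beta$ with $x_1=\alpha x_2+\beta$ on $Y$.\\
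Run this algorithm on $X'=\{(x_2,\ldots,x_n):x\in X\}\subset\R^{n-1}$. Its calls in the directions $\pm\e_1$ ask for the extreme values of $x_2$; answer them from $Y$.\\
Restore the coordinate $x_1=\alpha x_2+\beta$ to each vertex of $X'$, and return these points.
\end{block}
\end{Alg}

\begin{Th}[Convergence of Algorithm \ref{alg:space}]\label{th:space}
Let $X\subset\R^n$ with $\dim X\leq2\leq n$, and let $B$ be as in \eqref{eq:B}. Algorithm \ref{alg:space} returns $X_v$ after at most $B+5(n-2)$ calls, and after at most $2n-1$ calls if $\nv=1$.

In particular, if $\nf=3$, it makes at most $2n-1$, $5n-3$ and $5n-1$ calls for $\nv=1$, $2$ and $3$, respectively.
\end{Th}

\begin{proof}
We use induction on $n$. Theorem \ref{th:plane} is the case $n=2$, so let $n>2$.

Suppose $\dim Y=2$. Then the affine hull of $X$ is a plane, which $\pi_2$ maps bijectively onto $\R^2$. So Lemma \ref{lem:lift} applies and $X_v$ corresponds to $Y_v$. No three vertices of $Y$ are collinear, so the lifted vertices span this plane and the output is $X_v$. The number of calls is at most $B+2(n-2)+3(n-2)$.

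Suppose $\dim Y<2$. The equation $x_1=\alpha x_2+\beta$ holds on all of $X$, so $X'$ is an affine copy of $X$. It has the same dimension and the same $\nv$, and by induction the output is $X_v$. Compare the cost with that of a run on $X'$ alone.
\begin{itemize}
\item If $Y$ is a point, finding it takes $3$ calls, and by \eqref{eq:reuse} it saves at least one.
\item If $Y$ is a segment, finding it takes at most $7$ calls. Since $x_2$ determines $x_1$, it is not constant on $Y$. So $\pi_2(X')$ is not a point, and by \eqref{eq:reuse} two calls are saved.
\end{itemize}
Thus $X$ costs at most $5$ calls more than $X'$, and at most $2$ more if $\nv=1$. This gives the bounds $B+5(n-2)$ and $3+2(n-2)=2n-1$.

Finally, when $\nf=3$ we have $B=7$ for $\nv=2$, and $B=9$ for $\nv=3$.
\end{proof}

\section{Discussion}\label{Discussion}

Table \ref{tab} lists what has been proved. Every entry of \cite[Table 1]{AH} is one of its rows or a special case of one. For instance, the five-call bound for $\nf=\nv=2$ in $\R^2$, which has its own argument in \cite[Lem 3.4, Cor 3.5]{AH}, is Theorem \ref{th:segment} with $n=2$. The last two rows extend that table.

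\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|l|}
\hline
Space&Hypothesis&Calls&Source\\ \hline\hline
$\R^1$&none&$2$&Subsection \ref{OneDim}\\ \hline
$\R^2$&$\nf=\nv$, or $\nv=1$&$3\nv$&Theorem \ref{th:plane}\\
&$\nf>\nv$&$3\nv+1$&Theorem \ref{th:plane}\\ \hline
$\R^n$&$\nf=1$&$n$&Subsection \ref{nf1}\\
&$\nf=2$; $\nv=1,2$&$2n$, \ $3n-1$&Theorem \ref{th:segment}\\ \hline
$\R^n$, $n\geq2$&$\nf=3$; $\nv=1,2,3$&$2n-1$, \ $5n-3$, \ $5n-1$&Theorem \ref{th:space}\\
&$\dim X\leq2$, $\nf=\nv$&$3\nv+5n-10$&Theorem \ref{th:space}\\
&$\dim X\leq2$, $\nf>\nv$&$3\nv+5n-9$&Theorem \ref{th:space}\\ \hline
\end{tabular}
\caption{Numbers of oracle calls that suffice to find $X_v$.}\label{tab}
\end{table}

For a polygon, the number of vertices and the ambient dimension contribute separately: three calls for each vertex, and five for each coordinate beyond the second. We do not claim that the coefficient five is optimal. Polytopes of dimension three or more are not covered, since no planar projection is injective on them. The proofs also rely on exact answers, both to confirm a vertex and to decide that a projection lies on a line, so the question raised in \cite{AH} about inexact oracles is not addressed here.

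\end{document}
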